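# A short error analysis of streaming low-rank approximation in tree tensor network format

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the accuracy bounds of Bucci and Verzella for the tree tensor network Nyström method (TTNN). It consists of one inequality for a sketched projector, applied twice at each node of the tree. The deterministic bound and the expected bound for Gaussian sketches come out of the same argument, and no error bound from randomized matrix approximation is assumed. The constants also improve. In the Gaussian case, their exponential growth in the number of nodes disappears once the oversampling exceeds the rank.

## 1. Introduction

Low-rank formats make it possible to compute with tensors that are too large to store entry by entry. The Tucker, tensor-train and hierarchical Tucker [1] formats are all tree tensor networks (TTN), in which a tree prescribes the matricizations whose rank is kept small.

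For matrices, two standard randomized approximations are the Halko–Martinsson–Tropp method (HMT) [2], which reads the data twice, and the generalized Nyström method (GN) [3, 4, 5], which reads them once. GN has been extended to the Tucker format [6, 7] and to tensor trains [8]. Bucci and Verzella [9] extended it to arbitrary trees with the tree tensor network Nyström method (TTNN). Their main result bounds its error by an explicit multiple of the best approximation error, both for fixed dimension reduction matrices (DRMs) [9, Theorem 6.4] and in expectation for Gaussian ones [9, Theorem 6.6].

Their proof, modeled on [8], expands the error into a sum of products of projectors. It strips the projectors from each product one at a time, and estimates what remains by quoting the error theorems for HMT and GN. The stripping is then repeated under conditional expectations. This takes four lemmas and three quoted matrix bounds.

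Here one lemma replaces all seven. It bounds $A-PZ$, where $P$ is a sketched projector and $Z$ is any approximation of $A$. Applied to the left DRM, it carries the error from one node to the next. Applied to the right DRM, it bounds the new error made at that node. The theorem then follows in a few lines, for fixed and Gaussian DRMs at once. Beyond elementary linear algebra and probability, we use only the Eckart–Young theorem.

Several ingredients have precedents.

- Error recurrences appear in Bucci and Robol [7, Section 5.1] for the Tucker format and in Hayes, Qiu and Shi [10, Theorem C.2] for interpolatory tensor trains. Both are deterministic. The first uses commuting projectors, quotes the HMT bound, and loses a larger factor per node than [9]. The second splits the error as we do, for projectors built from row samples.
- The case $Z=A$ of our lemma is the known analysis of sketched least squares; see [4] and, for a recent account, [11].
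- The treatment of HMT through an oblique projector acting on the right is taken from Nakatsukasa [5, Section 3.3].

Our contribution is the reduction of the whole TTNN analysis to a single inequality, together with the smaller constants that result.

Section 2 proves the lemma, and Section 3 recalls the TTNN approximant. The main theorem is proved in Section 4.1. Sections 4.2 and 4.3, which that proof does not need, treat large oversampling and the sequential variant of the method. Section 5 concludes.

## 2. Randomized matrix projections

For a possibly random matrix or tensor $M$, we write
$$\|M\|:=\big(\mathbb E\|M\|_F^2\big)^{1/2}.$$
This is a norm, and it is the Frobenius norm when $M$ is not random. The spectral norm is $\|\cdot\|_2$ and the pseudoinverse is $\dagger$. If $U$ has orthonormal columns, $U_\perp$ completes it to a square orthogonal matrix. Either block may be empty.

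Given $U\in\mathbb R^{m\times q}$ with orthonormal columns and a DRM $W\in\mathbb R^{m\times s}$, define
$$P(U,W):=U(W^TU)^\dagger W^T,\qquad G(U,W):=(W^TU)^\dagger W^TU_\perp .$$

**Lemma 2.1.** *Let $A,Z\in\mathbb R^{m\times n}$, $P=P(U,W)$ and $G=G(U,W)$. Then*
$$\|A-PZ\|\le\alpha\,\|A-Z\|+\beta\,\|U_\perp^TA\| \tag{2.1}$$
*in each of the following cases.*

*(a) All matrices are fixed, $W^TU$ has full column rank, and $\alpha=\beta=\sqrt{1+\|G\|_2^2}$.*

*(b) $W$ is standard Gaussian and independent of $(U,A,Z)$, the matrix $U$ has at most $k\le s-2$ columns, and*
$$\alpha=\max\{1,\sqrt\gamma\},\qquad\beta=\sqrt{1+\gamma},\qquad\text{where }\gamma=\frac{k}{s-k-1}.$$

*Proof.* In case (b), $W^TU$ has full column rank almost surely. So in both cases $PU=U$ and $PU_\perp=UG$, that is, $P=U(U^T+GU_\perp^T)$. With $E:=A-Z$, we get
$$A-PZ=PE+(I-P)A=U\,(U^T+GU_\perp^T)\,E+(U_\perp-UG)\,U_\perp^TA. \tag{2.2}$$
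It suffices to bound the two terms on the right by $\alpha\|E\|$ and $\beta\|U_\perp^TA\|$.

(a) The rows of $U^T+GU_\perp^T$ have Gram matrix $I+GG^T$, and the columns of $U_\perp-UG$ have Gram matrix $I+G^TG$. Both factors therefore have spectral norm at most $\sqrt{1+\|G\|_2^2}$.

(b) Condition on $(U,A,Z)$. Then $G=W_1^\dagger W_2$, where $W_1=W^TU$ and $W_2=W^TU_\perp$ are independent standard Gaussian matrices. Averaging first over $W_2$ gives
$$\mathbb E\,G=0,\qquad\mathbb E\,G^TG=\mathbb E\operatorname{tr}\big((W_1^TW_1)^{-1}\big)\,I=\frac{q}{s-q-1}\,I. \tag{2.3}$$
For the last equality, each diagonal entry of $(W_1^TW_1)^{-1}$ is the reciprocal of the squared distance from one column of $W_1$ to the span of the others. That squared distance is $\chi^2_{s-q+1}$, so its reciprocal has mean $1/(s-q-1)$.

Since $q\le k$, expanding the square shows that
$$\|B+GC\|^2\le\|B\|^2+\gamma\|C\|^2 \tag{2.4}$$
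whenever $B$ and $C$ are determined by $(U,A,Z)$. The two terms of (2.2) thus have squared norms
$$\|U^TE+GU_\perp^TE\|^2\le\|U^TE\|^2+\gamma\|U_\perp^TE\|^2\le\alpha^2\|E\|^2$$
and
$$\|U_\perp^TA\|^2+\|GU_\perp^TA\|^2\le\beta^2\|U_\perp^TA\|^2.\qquad\square$$

## 3. Tree tensor network approximation

Let $\mathcal T\in\mathbb R^{n_1\times\dots\times n_d}$. For $I\subseteq\{1,\dots,d\}$, the matricization $\mathcal T^I$ has its rows indexed by the modes in $I$ and its columns by the other modes. It has the same Frobenius norm as $\mathcal T$.

An *index tree* is a tree of subsets of $\{1,\dots,d\}$ whose root is the full set, and in which the children of each node are disjoint subsets of that node. We list the nodes other than the root as $I_1,\dots,I_N$, level by level from the top and from left to right within a level. This is the lexicographic order of the pairs $(\ell,k)$ in [9]. The dummy nodes of [9] act as identities and are omitted. We write $A_j:=\mathcal T^{I_j}$.

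A tensor has *TTN rank* $\hat{\mathcal R}=(\hat r_j)$ if it is the contraction of a network with one core per node, where the edge above node $j$ has dimension $\hat r_j$ and the free modes below that edge are those of $I_j$. Cutting this edge shows that its $I_j$-matricization has rank at most $\hat r_j$. Hence, if $\mathcal T_{\hat{\mathcal R}}$ is a best approximation of $\mathcal T$ of TTN rank $\hat{\mathcal R}$, the Eckart–Young theorem gives
$$\varepsilon_j:=\Big(\sum_{i>\hat r_j}\sigma_i(A_j)^2\Big)^{1/2}=\min_{\operatorname{rank}B\le\hat r_j}\|A_j-B\|_F\le\|\mathcal T-\mathcal T_{\hat{\mathcal R}}\|_F. \tag{3.1}$$

Given ranks $r_j$ and oversampling parameters $p_j$, TTNN takes at each node a DRM $X_j$ with $r_j$ columns and a DRM $Y_j$ with $r_j+p_j$ columns. They define the projector
$$P_j:=A_jX_j(Y_j^TA_jX_j)^\dagger Y_j^T. \tag{3.2}$$
The *TTNN approximant* is $\widehat{\mathcal T}:=\mathcal Z_N$, where
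$$\mathcal Z_0:=\mathcal T,\qquad\mathcal Z_j^{I_j}:=P_j\,\mathcal Z_{j-1}^{I_j}\quad(j=1,\dots,N). \tag{3.3}$$
Nodes on one level are disjoint, so applying their projectors in turn is the same as applying their Kronecker product. Thus (3.3) is the definition in [9, Eq. (4.6)].

Let the columns of $Q_j$ be an orthonormal basis of the range of $A_jX_j$; there are at most $r_j$ of them. Then $A_jX_j=Q_jR_j$ with $R_j$ of full row rank. If $Y_j^TQ_j$ has full column rank, then $(Y_j^TQ_jR_j)^\dagger=R_j^\dagger(Y_j^TQ_j)^\dagger$. Since $R_jR_j^\dagger=I$, this gives
$$P_j=P(Q_j,Y_j). \tag{3.4}$$
For independent Gaussian DRMs, (3.4) holds almost surely, whatever the rank of $A_j$.

## 4. Error analysis

### 4.1. Deterministic and probabilistic analysis of TTNN

Let $V_j$ contain the first $\hat r_j$ right singular vectors of $A_j$, or all of them if $A_j$ has fewer than $\hat r_j$ columns. Then $\|A_jV_{j\perp}\|_F=\varepsilon_j$.

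**Theorem 4.1 (Accuracy of TTNN).** *Let $\widehat{\mathcal T}$ be the TTNN approximant of $\mathcal T$, and let $\hat r_j<r_j$ for all $j$.*

*(a) Suppose that the DRMs are fixed and that all $Y_j^TQ_j$ and $X_j^TV_j$ have full column rank. Set*
$$\rho_j:=\sqrt{1+\|V_{j\perp}^TX_j(V_j^TX_j)^\dagger\|_2^2},\qquad\tau_j:=\sqrt{1+\|(Y_j^TQ_j)^\dagger Y_j^TQ_{j\perp}\|_2^2}.$$
*Then*
$$\|\mathcal T-\widehat{\mathcal T}\|_F\le\sum_{j=1}^N\Big(\prod_{i>j}\tau_i\Big)\,\tau_j\rho_j\,\varepsilon_j. \tag{4.1}$$

*(b) Suppose that the DRMs are independent standard Gaussian matrices, with $p_j\ge2$ and $\hat r_j\le r_j-2$. Set*
$$\gamma_j:=\frac{r_j}{p_j-1},\qquad\hat\gamma_j:=\frac{\hat r_j}{r_j-\hat r_j-1},\qquad\kappa_j:=\max\{1,\sqrt{\gamma_j}\}.$$
*Then*
$$\mathbb E\|\mathcal T-\widehat{\mathcal T}\|_F\le\|\mathcal T-\widehat{\mathcal T}\|\le\sum_{j=1}^N\Big(\prod_{i>j}\kappa_i\Big)\sqrt{1+\gamma_j}\,\sqrt{1+\hat\gamma_j}\;\varepsilon_j. \tag{4.2}$$

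*In both bounds, every $\varepsilon_j$ may be replaced by $\|\mathcal T-\mathcal T_{\hat{\mathcal R}}\|_F$.*

*Proof.* Let $\alpha_j,\beta_j$ be the constants of Lemma 2.1 for $(U,W)=(Q_j,Y_j)$, and let $\hat\beta_j$ be the constant $\beta$ for $(U,W)=(V_j,X_j)$. In case (b) we take $k=r_j$ and $k=\hat r_j$, respectively. Thus
$$(\alpha_j,\beta_j,\hat\beta_j)=\begin{cases}(\tau_j,\ \tau_j,\ \rho_j)&\text{in case (a)},\\[2pt]\big(\kappa_j,\ \sqrt{1+\gamma_j},\ \sqrt{1+\hat\gamma_j}\,\big)&\text{in case (b)}.\end{cases}$$
The independence required in (b) holds because $A_j$ and $V_j$ are fixed, while $Q_j$ and $\mathcal Z_{j-1}$ are functions of DRMs other than $Y_j$.

First apply the lemma to $P_j=P(Q_j,Y_j)$, with $A=A_j$ and $Z=\mathcal Z_{j-1}^{I_j}$:
$$\|\mathcal T-\mathcal Z_j\|\le\alpha_j\|\mathcal T-\mathcal Z_{j-1}\|+\beta_j\|Q_{j\perp}^TA_j\|. \tag{4.3}$$
Next apply it to $S_j:=P(V_j,X_j)$, with $A=Z=A_j^T$. The columns of $A_jS_j^T=A_jX_j(V_j^TX_j)^\dagger V_j^T$ lie in the range of $Q_j$, so
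$$\|Q_{j\perp}^TA_j\|=\|Q_{j\perp}^T(A_j-A_jS_j^T)\|\le\|A_j^T-S_jA_j^T\|\le\hat\beta_j\,\varepsilon_j. \tag{4.4}$$
Insert (4.4) into (4.3) and iterate from $\mathcal Z_0=\mathcal T$ to obtain
$$\|\mathcal T-\widehat{\mathcal T}\|\le\sum_{j=1}^N\Big(\prod_{i>j}\alpha_i\Big)\beta_j\hat\beta_j\,\varepsilon_j .$$
The first inequality in (4.2) is Jensen's, and the last assertion is (3.1). $\square$

Theorem 4.1 contains both results of [9].

- Their Theorem 6.4 follows from (4.1) on enlarging each $\tau_i$ in the product to $\eta_i=1+\|G(Q_i,Y_i)\|_2$.
- Their Theorem 6.6 follows from (4.2) on enlarging each $\kappa_i$ to $c_i=1+\sqrt{\gamma_i}$. Their constant $c_j'$ equals $\sqrt{1+\gamma_j}\sqrt{1+\hat\gamma_j}$, and $p_j\ge2$ is the condition for it to be defined.

The matrix bounds on which [9] relies are obtained along the way: (4.4) is the HMT bound, and the case $N=1$ is the GN bound.

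**Remark 4.2 (The rank conditions).** The conditions in (a) are implicit in [9, Theorem 6.4]. Its proof uses [9, Lemma 6.1], which assumes that $Y_j^TA_jX_j$ has full column rank, and this implies our first condition. It also uses the HMT bound [2, Theorem 9.1], which assumes our second.

Neither condition can be dropped from either theorem. Take $d=2$, $N=1$, $\hat r_1=1$, $A_1=\operatorname{diag}(1,\tfrac12,\tfrac12)$ and $Y_1=[e_2\ e_3\ 0]$. For $X_1=[e_1\ e_2]$ only the first condition fails, and for $X_1=[e_2\ e_3]$ only the second does. In both cases $\rho_1=\tau_1=1$, so the bound would be $1/\sqrt2$. But $P_1e_1=0$, so the error is at least $1$.

### 4.2. Analysis of TTNN with large oversampling

The factors $c_i$ of [9] always exceed $1$, so for fixed ranks and oversampling their product grows exponentially with $N$. In contrast, $\kappa_i=1$ whenever $p_i\ge r_i+1$, and (4.2) then grows only linearly. With one more column, the same computation gives the rate $\sqrt N$ familiar from the hierarchical SVD [1]. For the Tucker tree, a bound of this kind, with a better constant, is due to Sun, Guo, Luo, Tropp and Udell [6].

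**Theorem 4.3 (Expected error for large oversampling).** *In the setting of Theorem 4.1(b), suppose that $p_j\ge r_j+2$ for all $j$. Then*
$$\mathbb E\|\mathcal T-\widehat{\mathcal T}\|_F^2\le\sum_{j=1}^N\frac{1+\hat\gamma_j}{1-\gamma_j}\,\varepsilon_j^2 .$$
*In particular, if $r_j=2\hat r_j+1$ and $p_j=2r_j+1$, then*
$$\mathbb E\|\mathcal T-\widehat{\mathcal T}\|_F\le2\sqrt N\,\|\mathcal T-\mathcal T_{\hat{\mathcal R}}\|_F .$$

*Proof.* Consider Lemma 2.1(b) with $0<\gamma<1$. Regroup (2.2) as
$$A-PZ=U(U^TE-GU_\perp^TZ)+U_\perp U_\perp^TA .$$
The two terms are orthogonal, so (2.4) yields
$$\|A-PZ\|^2\le\|U^TE\|^2+\gamma\|U_\perp^TZ\|^2+\|U_\perp^TA\|^2 .$$
Since $Z=A-E$, convexity of the squared norm gives
$$\|U_\perp^TZ\|^2\le\frac{\|U_\perp^TE\|^2}{\gamma}+\frac{\|U_\perp^TA\|^2}{1-\gamma}.$$
Hence $\|A-PZ\|^2\le\|A-Z\|^2+\|U_\perp^TA\|^2/(1-\gamma)$. Use this in place of (4.3), insert (4.4), and sum over $j$. The stated choice of parameters has $\hat\gamma_j=1$ and $\gamma_j=1/2$. $\square$

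**Remark 4.4 (Sharpness).** With smaller oversampling, the root-mean-square error can grow at the exponential rate in (4.2). Take $I_j=\{j\}$ for $j=1,\dots,d$, with $d\ge2$. Let $r_j=r$ and $p_j=p$ with $2\le p\le r$, so that $\gamma=r/(p-1)>1$. Let $\mathcal T=\sum_{a=1}^ne_a^{\otimes d}$ with $n\ge2dr$.

Each $A_j$ has orthonormal rows. So, almost surely, $\Pi_j:=Q_jQ_j^T$ has rank $r$ and $\|\Pi_jA_j\|_F^2=r$. By (2.3), $\mathbb E_{Y_j}P_j^TP_j=\Pi_j+\gamma(I-\Pi_j)\succeq\gamma(I-\Pi_j)$. The projectors are independent and act on different modes, so
$$\mathbb E_Y\|\widehat{\mathcal T}\|_F^2\ge\gamma^d\,\Big\|\bigotimes_{j=1}^d(I-\Pi_j)\,\mathcal T\Big\|_F^2\ge\gamma^d(n-dr)\ge\tfrac12\gamma^d\|\mathcal T\|_F^2 .$$
Thus $\|\mathcal T-\widehat{\mathcal T}\|\ge(\gamma^{d/2}/\sqrt2-1)\|\mathcal T\|_F$, while the best approximation error is at most $\|\mathcal T\|_F$.

### 4.3. Analysis of STTNN

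The sequential variant STTNN [9, Section 5] uses (3.2) and (3.3) with $X_j$ replaced by $\widetilde X_j=K_jX_j$. Up to the ordering of modes, $K_j$ is a Kronecker product of identities and earlier DRMs $Y_i$. Theorem 4.1(a) allows any DRMs that meet its rank conditions, so it applies with $\widetilde X_j$ in place of $X_j$. This gives the deterministic bound for STTNN [9, Theorem 6.7], in which $\rho_j$ must be formed with $\widetilde X_j$ for the sizes to agree.

## 5. Conclusions

The deterministic and Gaussian accuracy bounds for TTNN both follow from inequality (2.1), used once for each DRM. The argument needs no expansion into products of projectors and no prior error theory for HMT or GN. It also shows that, with Gaussian DRMs, exponential growth of the mean-square error can occur only when the oversampling does not exceed the rank.

An expected error bound for STTNN, left open in [9], is not proved here. The recurrence (4.3) remains valid for that method, because $Y_j$ is still independent of $Q_j$ and $\mathcal Z_{j-1}$. What remains is to find an analogue of (4.4) in mean square for the structured matrices $\widetilde X_j$.
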